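\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Ambiguous Persuasion with Prior Ambiguity\\ Can Require Infinitely Many Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{chengprior} studies ex-ante persuasion between Maxmin Expected Utility (MEU) players who share a set of priors. That paper shows that ambiguous communication has no value with two states and two actions, and leaves the general case open. I construct a game with seven states and a compact action set in which ambiguous communication gives the sender her highest payoff, while every experiment with finitely many messages, ambiguous or not, gives her the lowest. For any fixed bound on the number of messages, nearly the same gap arises on an open set of finite seven-state games with full-support priors. In a fixed game with twelve states and a compact action set, no algorithm decides from a semialgebraic set of priors whether ambiguous communication benefits the sender. With three states and full-support priors, the number of messages needed for optimality is bounded across finite games if and only if the set of priors is a polygon.
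\end{abstract}

\section{Introduction}

In the Bayesian persuasion model of \cite{kg}, the sender needs no more messages than there are states. With finitely many states, her problem is therefore finite-dimensional, however many actions the receiver has. \cite{bll} allow her to choose an \emph{ambiguous experiment}, that is, a set of statistical experiments. \cite{chengexante} shows that this option is worthless when the players have Maxmin Expected Utility (MEU) preferences and a single prior, and the receiver chooses his plan ex ante. Still with a single prior, \cite{ckmr} find gains under smooth ambiguity preferences and give a concavification-like characterization of the optimum. They also show that two experiments suffice for an ambiguity-neutral sender facing an MEU receiver. \cite{chengprior} lets two MEU players share a \emph{set} of priors, extends the no-gain result to two states and two actions, and leaves the general case open.

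This paper shows that, in the general case, the gain can be the sender's entire payoff range and can be out of reach of every finite set of messages. The main tool is Theorem \ref{thm:embedding}, which builds sets of priors for which persuading the receiver amounts to finding an invariant measure of a prescribed dynamical system. It has three consequences.
\begin{enumerate}[(i)]
\item In a game with seven states, a compact action set and sender payoffs in $\{0,1\}$, the sender's value is $1$. It falls to $0$ if she is limited to finitely many messages, or to finitely many generating experiments (Theorem \ref{thm:infinite}).
\item For every $k$, there is an open set of finite seven-state games, with full-support priors and sender payoffs in $(0,1)$, in which her value is nearly $1$ but $k$ messages yield nearly $0$. Tie-breaking plays no role here (Theorem \ref{thm:finite}).
\item In a fixed game with twelve states and a compact action set, it is undecidable, given a semialgebraic set of priors, whether ambiguous communication benefits her (Theorem \ref{thm:undecidable}).
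\end{enumerate}
The sets of priors behind these results are built for the purpose. Theorem \ref{thm:three} shows that the number of messages needed for \emph{exact} optimality is also unbounded across games for familiar sets, such as any relative entropy ball of full-support priors on three or more states. With two states it is bounded.

The starting point is an observation in \cite{chengprior}: obedience to an ambiguous experiment may rest on a mixture of several experiments, each paired with its own worst-case prior. One experiment can then make miscalibrated recommendations, provided that a second offsets the error. The second may in turn need a third. I make this chain follow the orbits of a given map, so that finite communication works only if some orbit closes.

Related phenomena are known with several receivers. \cite{abst} find extreme feasible distributions of two agents' posteriors that have infinite support, and \cite{zhao} show that a limited number of public signals can perform poorly against many buyer types. Here there is one receiver, who has no private information. Theorem \ref{thm:infinite} can also be read as a persuasion counterpart of the result of \cite{hartnisan} that finite menus may earn a negligible fraction of the optimal revenue from two correlated goods.

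\section{The Persuasion Game}

I use the model of \cite{chengprior}, extended to compact sets of actions and messages. Let $\Omega$ be a set of $n$ states, and let $P\subseteq\Delta(\Omega)$ be the common set of priors, which is nonempty, closed and convex. The action set $A$ is a compact metric space. The payoffs $u_s(a,\omega)$ of the sender (she) and $u_r(a,\omega)$ of the receiver (he) are continuous. The game is \emph{finite} if $A$ is finite.

The sender chooses a compact metric space $M$ of messages and an ambiguous experiment $\Sigma$, which is a nonempty, closed and convex set of statistical experiments $\sigma:\Omega\to\Delta(M)$. Spaces of probability measures carry the weak topology. The receiver then chooses a Borel strategy $\tau:M\to\Delta(A)$. For $i\in\{s,r\}$, let
\begin{align*}
u_i(p,\sigma,\tau)&=\sum_{\omega}p(\omega)\int_M\int_A u_i(a,\omega)\,\tau(da|m)\,\sigma(dm|\omega),\\
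U_i(\Sigma,\tau)&=\inf_{p\in P,\ \sigma\in\Sigma}u_i(p,\sigma,\tau).
\end{align*}
Let $BR(\Sigma)$ be the set of maximizers of $U_r(\Sigma,\cdot)$. The sender's value is
\begin{equation}\label{program}
V=\sup_{M,\Sigma,\tau}\ U_s(\Sigma,\tau)\quad\text{s.t.}\quad \tau\in BR(\Sigma).
\end{equation}

I consider two restrictions of this program. Let $V_k$ be its value when $\Sigma$ must be the convex hull of at most $k$ experiments, and let $W_k$ be its value when $|M|\le k$. Thus $V_1$ is the value of statistical experiments, and ambiguous communication \emph{benefits} the sender when $V>V_1$. In a finite game, Lemma \ref{lem:support} below allows one to take $M=A$, so $V$ and $V_1$ are the two values compared in \cite{chengprior}.

\section{Preliminary Analysis}

This section restates the sender's program and relates its two restrictions. Throughout, $|\cdot|$ is the Euclidean norm of a vector, $\one$ is the vector of ones, and $\one_\omega$ is the unit vector of state $\omega$. I use the following case of the minimax theorem of \cite{fan}. If $X$ is compact, Hausdorff and convex, $Y$ is convex, and $F(x,y)$ is affine in each variable and continuous in $x$, then $\min_x\sup_yF=\sup_y\min_xF$.

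\subsection{Characterization of Obedience}

Let $\mathcal E=\Delta(A)^\Omega$ be the set of \emph{canonical} experiments, whose messages are recommended actions. For $\sigma\in\mathcal E$ and $x\in\R^\Omega$, write
\[
r_\sigma(\omega)=\int u_r(a,\omega)\,\sigma(da|\omega),\quad
s_\sigma(\omega)=\int u_s(a,\omega)\,\sigma(da|\omega),\quad
h(x)=\min_{p\in P}p\cdot x.
\]
Let $p\times\sigma$ denote the measure $p(\omega)\sigma(da|\omega)$ on $\Omega\times A$. Say that $\pi\in\Delta(\Omega\times A)$ is \emph{obedient} if almost every $a$ is optimal for the receiver under the posterior $\pi(\cdot|a)$. Since it suffices to test a countable dense set of deviations, $\pi$ is obedient if and only if
\begin{equation}\label{eq:test}
\int\varphi(a)\,[u_r(b,\omega)-u_r(a,\omega)]\,d\pi\le0
\end{equation}
for all $b\in A$ and all continuous $\varphi:A\to[0,1]$.

Call $\nu\in\Delta(P\times\mathcal E)$ a \emph{supporting measure} if
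\begin{enumerate}[(S1)]
\item there is a number $v$ such that $p\cdot r_\sigma=h(r_\sigma)=v$ on the support of $\nu$, and
\item the joint distribution $\pi^\nu=\int p\times\sigma\,d\nu$ is obedient.
\end{enumerate}
Its \emph{value} is the minimum of $h(s_\sigma)$ over its support. The next lemma adapts the revelation principle and the saddle-point condition of \cite{chengprior}.

\begin{lemma}\label{lem:support}
Let $\nu$ be a supporting measure, and let $\Sigma$ be the closed convex hull of the experiments in its support. Then obedience is a best response to $\Sigma$ and gives the sender the value of $\nu$. Moreover, $V$ is the supremum of the values of all supporting measures, and $V_k$ is the supremum over those with at most $k$ support points.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:support}]
Because $h$ is concave and continuous, obedience to $\Sigma$ gives the receiver $v$ and gives the sender the value of $\nu$. By (S1) and (S2), every strategy $\tau$ satisfies $U_r(\Sigma,\tau)\le\int u_r(p,\sigma,\tau)\,d\nu\le v$. This proves the first claim.

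Now take any $\Sigma$ and $\tau\in BR(\Sigma)$, and set $v=U_r(\Sigma,\tau)$. Let $\Sigma^*\subseteq\mathcal E$ be the closure of the set of compositions $\tau\circ\sigma$ with $\sigma\in\Sigma$. For every continuous $\delta:A\to\Delta(A)$, the function $u_r(\cdot,\cdot,\delta)$ is continuous, so
\[
\min_{(p,\sigma)\in P\times\Sigma^*}u_r(p,\sigma,\delta)=U_r(\Sigma,\delta\circ\tau)\le v.
\]
The minimax theorem yields $\nu\in\Delta(P\times\Sigma^*)$ with $\int u_r(p,\sigma,\delta)\,d\nu\le v$ for all such $\delta$. Since $p\cdot r_\sigma\ge h(r_\sigma)\ge v$ on $P\times\Sigma^*$, taking $\delta$ to be obedience gives (S1). Letting $\delta$ switch from $a$ to $b$ with probability $\varphi(a)$ then gives \eqref{eq:test}, hence (S2). The value of $\nu$ is at least $U_s(\Sigma,\tau)$.

If $\Sigma$ is the convex hull of $\sigma_1,\dots,\sigma_k$, apply the same argument to $\Sigma^*=\{\tau\circ\sigma_1,\dots,\tau\circ\sigma_k\}$. Then replace the priors paired with each experiment by their conditional mean. This preserves (S1) and $\pi^\nu$, and leaves at most $k$ points.
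\end{proof}

\subsection{Counting Messages and Experiments}

Up to factors that depend only on the number of states, counting messages is the same as counting experiments.

\begin{lemma}\label{lem:count}
For every $k$, it holds that $W_k\le V_{nk}$ and $V_k\le W_{3nk}$. If $P$ has $K<\infty$ extreme points, then $V=V_K=W_{3nK}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Let $|M|\le k$ and $\tau\in BR(\Sigma)$. By the minimax theorem, the convex hull of $\{p\times\sigma:p\in P,\ \sigma\in\Sigma\}$ contains a distribution against which no strategy earns more than $U_r(\Sigma,\tau)$. By Carath\'eodory's theorem in $\Delta(\Omega\times M)$, it is a mixture of at most $nk$ products $p\times\sigma$. Let $\Sigma'\subseteq\Sigma$ be the convex hull of the experiments involved. Then $\tau\in BR(\Sigma')$ and $U_s(\Sigma',\tau)\ge U_s(\Sigma,\tau)$. Hence $W_k\le V_{nk}$.

Next, let a supporting measure put weight $\alpha_j$ on $(p_j,\sigma_j)$ for $j=1,\dots,k$, with repetitions allowed. Let $\rho$ be the average of the $nk$ measures $\sigma_j(\cdot|\omega)$, and let $\phi_{j\omega}$ be their densities with respect to $\rho$. For all $a$ in a set of full $\rho$-measure, the densities sum to $nk$ and $a$ maximizes $\sum_{j,\omega}\alpha_jp_j(\omega)\phi_{j\omega}(a)u_r(\cdot,\omega)$. On that set, the vector
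\[
\big(\phi_{j\omega}(a),\ \phi_{j\omega}(a)u_r(a,\omega),\ \phi_{j\omega}(a)u_s(a,\omega)\big)_{j,\omega}
\]
lies in a hyperplane of $\R^{3nk}$. Its mean is therefore a convex combination, with weights $\gamma_l$, of its values at no more than $3nk$ points $a_l$ of the set. Define $\sigma'_j(a_l|\omega)=\gamma_l\phi_{j\omega}(a_l)$. Replacing each $\sigma_j$ by $\sigma'_j$ preserves both payoff vectors and obedience. Hence $V_k\le W_{3nk}$.

Finally, let $q_1,\dots,q_K$ be the extreme points of $P$. I group experiments by extreme prior, as \cite{chengprior} does for two states. Write $p=\sum_j\gamma_j(p)q_j$ with measurable convex weights. Given a supporting measure $\nu$, set $\alpha_j=\int\gamma_j(p)\,d\nu$ and, when $\alpha_j>0$, set $\sigma_j=\alpha_j^{-1}\int\gamma_j(p)\sigma\,d\nu$. On the support of $\nu$, $\gamma_j(p)>0$ implies $q_j\cdot r_\sigma=v$. Together with concavity of $h$, this gives $q_j\cdot r_{\sigma_j}=h(r_{\sigma_j})=v$. The pairs $(q_j,\sigma_j)$ with weights $\alpha_j$ generate $\pi^\nu$, so they form a supporting measure. Its value is at least that of $\nu$, again by concavity.
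\end{proof}

In particular, statistical experiments never need more than $3n$ messages, whatever $P$ is. With two states, $V=V_2=W_{12}$ in every game.

\section{Obedience as an Invariance Condition}\label{sec:embedding}

Let $T\subseteq\R^d$ be nonempty and compact. Let $f$ and $g$ be twice continuously differentiable maps from an open neighborhood of $T$ to $\R^J$. Say that $\beta\in\Delta(T)$ is \emph{balanced} if, for each $j=1,\dots,J$, the functions $f_j$ and $g_j$ have the same distribution under $\beta$. For example, if $d=J=1$ and $f(t)=t$, the balanced measures are the invariant measures of $g$.

Define a game $\Gamma_{d,J}$, with its set of priors left unspecified, as follows. An action is a triple
\[
a=(e,\ell,x)\in\{0,1\}\times\{0,\dots,d\}\times[0,1]^J,
\]
consisting of an approval decision, a guess and $J$ forecasts. The sender cares only about approval: $u_s(a,\omega)=e$. There are $2J+d+4$ states, and the receiver's payoffs are
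\[
\begin{array}{l|l}
\text{state} & u_r(a,\omega)\\ \hline
\omega_0 & 2-e\\
\omega_+ & 1\\
\omega_- & -1\\
\lambda_l,\quad l=0,\dots,d & 1\text{ if }\ell=l,\text{ and }0\text{ otherwise}\\
(j,b),\quad j=1,\dots,J,\ b=0,1\quad & -(x_j-b)^2.
\end{array}
\]
Approval harms the receiver in state $\omega_0$ and is irrelevant to him elsewhere.

\begin{theorem}\label{thm:embedding}
For every $(T,f,g)$ as above, there is a closed and convex set of priors for $\Gamma_{d,J}$ such that:
\begin{enumerate}[(i)]
\item $V=1$ if a balanced measure exists, and $V=0$ otherwise;
\item for every $k$, $V_k=1$ if a balanced measure with at most $k$ support points exists, and $V_k=0$ otherwise.
\end{enumerate}
\end{theorem}

To obtain approval in state $\omega_0$, the sender must make the receiver's worst-case priors ignore that state. I choose $P$ so that this happens only at specified payoff vectors $z_t$, one for each $t\in T$. Obedience of the forecasts then becomes the balance condition.

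\subsection{The Set of Priors}

Balance is unaffected by rescaling $t$, or by applying one invertible affine map to all the $f_j$ and $g_j$. So assume that $\sum_l|t_l|\le1/20$ and $f_j(t),g_j(t)\in[1/8,1/4]$ on $T$. Define $z_t\in\R^\Omega$ by
\begin{gather*}
z_t(\omega_0)=z_t(\omega_+)=1,\qquad z_t(\omega_-)=-1,\\
z_t(\lambda_0)=\tfrac34+|t|^2-\sum_{l=1}^dt_l,\qquad z_t(\lambda_l)=\tfrac34+t_l\quad(l\ge1),\\
z_t(j,1)=-(1-f_j(t))^2,\qquad z_t(j,0)=-g_j(t)^2.
\end{gather*}
Notice that $z_t(\lambda_l)\in[0.7,0.9]$ for all $l$, and that these coordinates determine $t$.

Next, define an unnormalized prior $y_t\in\R^\Omega$. On the forecast states, set
\[
y_t(j,1)=\frac1{(1-f_j(t))(1-2f_j(t))},\qquad y_t(j,0)=\frac1{g_j(t)(1-2g_j(t))}.
\]
Let $F_t(t')=\sum_{j,b}y_t(j,b)z_{t'}(j,b)$, and let $\partial_lF_t$ denote its derivative in $t'_l$. For a large integer $L$, set
\begin{gather*}
y_t(\lambda_0)=L,\qquad y_t(\lambda_l)=L(1-2t_l)-\partial_lF_t(t)\quad(l\ge1),\\
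y_t(\omega_0)=0,\qquad y_t(\omega_+)=1,\qquad y_t(\omega_-)=1+F_t(t)+\sum_{l=0}^dy_t(\lambda_l)z_t(\lambda_l).
\end{gather*}
Then $y_t\cdot z_t=0$, and expanding $y_t\cdot(z_{t'}-z_t)$ gives
\[
y_t\cdot z_{t'}=L|t'-t|^2+\big[F_t(t')-F_t(t)-\nabla F_t(t)\cdot(t'-t)\big].
\]
On $T\times T$, both the absolute value of the bracket and $|z_{t'}-z_t|^2$ are at most a constant times $|t'-t|^2$, with a constant independent of $L$. This follows from Taylor's theorem for nearby pairs, and from boundedness for the others. Hence one can fix $L$ so that, for all $t,t'\in T$, all $l$ and all $\omega\ne\omega_0$,
\begin{equation}\label{eq:L}
y_t\cdot z_{t'}\ge|z_{t'}-z_t|^2,\qquad 0.8L\le y_t(\lambda_l)\le1.2L,\qquad y_t(\omega)\ge1.
\end{equation}

Let $H_t=\{w\in\R^\Omega:w(\omega_0)=0,\ w\cdot z_t=0\}$. Normalize each of the nonnegative vectors
\begin{equation}\label{eq:generators}
y_t+w+|w|^2\one_{\omega_0},\qquad t\in T,\quad w\in H_t,\quad|w|\le\tfrac12,
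\end{equation}
to have sum one. Let $P$ be the convex hull of the resulting priors and $\one_{\omega_0}$. These generators form a compact set, so $P$ is compact. Write $p_t=y_t/(y_t\cdot\one)$. The priors $p_t$ are the only generators that assign probability zero to $\omega_0$.

\begin{lemma}\label{lem:pin}
The set $P$ has the following properties.
\begin{enumerate}[(i)]
\item For each $t\in T$, $h(z_t)=0$, and $p_t$ is the unique minimizing prior.
\item Suppose $\sigma\in\mathcal E$ and $p\in P$ satisfy $p\cdot r_\sigma=h(r_\sigma)$ and $p(\omega_0)=0$. Then there is $t\in T$ such that $p=p_t$ and $r_\sigma(\omega)=z_t(\omega)$ for all $\omega\ne\omega_0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:pin}]
Fix $t'\in T$ and a vector in \eqref{eq:generators}, and let $D=|z_{t'}-z_t|$. By \eqref{eq:L} and $w\cdot z_t=0$,
\[
(y_t+w+|w|^2\one_{\omega_0})\cdot z_{t'}\ \ge\ D^2-|w|D+|w|^2\ \ge\ \tfrac12(D^2+|w|^2).
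\]
The left side is thus positive unless $w=0$ and $t=t'$, in which case it is zero. Also $\one_{\omega_0}\cdot z_{t'}=1$. This proves (i).

For (ii), let $v=h(r_\sigma)$. The prior $p$ is a finite mixture of priors $p_t$, and each one with positive weight is itself a minimizer. Fix one of them, and take $w\in H_t$. For all small $\varepsilon$ of either sign, applying \eqref{eq:generators} to $\varepsilon w$ gives
\[
\varepsilon\,w\cdot(r_\sigma-v\one)+\varepsilon^2|w|^2(r_\sigma(\omega_0)-v)\ge0.
\]
Therefore $r_\sigma-v\one$ is orthogonal to $H_t$. That is, it equals $cz_t$ outside $\omega_0$ for some scalar $c$. The states $\omega_+$ and $\omega_-$ give $1-v=c$ and $-1-v=-c$, so $v=0$ and $c=1$. Since $r_\sigma$ now determines $t$, the mixture has only one component, and $p=p_t$.
\end{proof}

\subsection{Balance Is Necessary and Sufficient}

\begin{proof}[Proof of Theorem \ref{thm:embedding}]
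Full revelation is feasible, so $0\le V_k\le V\le1$. By Lemma \ref{lem:support}, it suffices to prove two implications. A supporting measure of positive value yields a balanced measure, and a balanced measure yields a supporting measure of value one. Neither construction may increase the size of the support.

\medskip\noindent\emph{Necessity.} Let $\nu$ be a supporting measure of positive value. Because $\one_{\omega_0}\in P$, every experiment in its support recommends $e=1$ with positive probability in state $\omega_0$. On the other hand, obedience requires $\pi^\nu(\omega_0,e=1)=0$. Hence $p(\omega_0)=0$ for $\nu$-almost every $(p,\sigma)$. By Lemma \ref{lem:pin}, almost every pair has $p=p_t$ and $r_\sigma=z_t$ outside $\omega_0$, where $t_l=r_\sigma(\lambda_l)-3/4$.

Let $\hat\nu$ be the probability measure whose density with respect to $\nu$ is proportional to $1/(y_t\cdot\one)$, and let $\beta$ be the distribution of $t$ under $\hat\nu$. Then $\pi^\nu$ is proportional to $\int y_t\times\sigma\,d\hat\nu$.

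Fix $j$. An optimal forecast under a posterior $\mu$ satisfies $\mu(j,1)(1-x_j)=\mu(j,0)x_j$. Multiply this equation by $\varphi(x_j)(1-2x_j)$, where $\varphi$ is any bounded Borel function, and integrate over recommendations. The result is
\begin{equation}\label{eq:calibration}
\begin{aligned}
&\int y_t(j,1)\,\E_\sigma\big[\varphi(x_j)(1-x_j)(1-2x_j)\,\big|\,(j,1)\big]\,d\hat\nu\\
&\qquad\qquad=\int y_t(j,0)\,\E_\sigma\big[\varphi(x_j)\,x_j(1-2x_j)\,\big|\,(j,0)\big]\,d\hat\nu.
\end{aligned}
\end{equation}

First take $\varphi\equiv1$. In state $(j,1)$, the equality $r_\sigma=z_t$ says that $(1-x_j)^2$ has mean $(1-f_j(t))^2$. So $1-x_j$ has mean at most $1-f_j(t)$, with equality only if $x_j=f_j(t)$ almost surely. Since
\[
(1-x_j)(1-2x_j)=2(1-x_j)^2-(1-x_j),
\]
the left integrand in \eqref{eq:calibration} is at least one. In state $(j,0)$, $x_j^2$ has mean $g_j(t)^2$. So $x_j$ has mean at most $g_j(t)$, with equality only if $x_j=g_j(t)$ almost surely, and the right integrand is at most one.

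The two integrals are equal, so both integrands equal one almost everywhere. Thus almost every $\sigma$ recommends $x_j=f_j(t)$ in state $(j,1)$ and $x_j=g_j(t)$ in state $(j,0)$. For general $\varphi$, equation \eqref{eq:calibration} now reads
\[
\int\varphi(f_j(t))\,d\beta=\int\varphi(g_j(t))\,d\beta.
\]
Hence $\beta$ is balanced.

\medskip\noindent\emph{Sufficiency.} Let $\beta$ be balanced, and let $\beta_j$ be the common distribution of $f_j$ and $g_j$. Let $\rho\in\Delta(A)$ be the product distribution under which $e=1$, $\ell$ is uniform, and $x_j$ has distribution $\beta_j$. Define $\sigma_t$ by drawing an action from $\rho$ and then overwriting at most one coordinate:
\begin{itemize}
\item in state $(j,1)$, set $x_j=f_j(t)$;
\item in state $(j,0)$, set $x_j=g_j(t)$;
\item in state $\lambda_l$, set $\ell=l$ with probability $z_t(\lambda_l)$, and otherwise choose uniformly among the other $d$ guesses.
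\end{itemize}
Then $r_{\sigma_t}=z_t$ and $s_{\sigma_t}=\one$. Draw $t$ with probability proportional to $(y_t\cdot\one)\beta(dt)$, and let $\nu$ be the distribution of $(p_t,\sigma_t)$. Lemma \ref{lem:pin} gives (S1) with $v=0$.

For (S2), note that $\pi^\nu$ is proportional to $\int y_t\times\sigma_t\,d\beta$. In states $(j,1)$ and $(j,0)$, the densities of the latter measure with respect to $\rho$ are, respectively,
\[
\frac1{(1-x_j)(1-2x_j)}\qquad\text{and}\qquad\frac1{x_j(1-2x_j)}.
\]
Their ratio is $x_j/(1-x_j)$, so the recommended forecast is uniquely optimal. At a recommendation with guess $\ell$, \eqref{eq:L} shows that the density is at least $(d+1)(0.8L)(0.7)$ in state $\lambda_\ell$, and at most $(d+1)(1.2L)(0.3)$ in any other state $\lambda_l$. So the recommended guess is uniquely optimal. Finally, $e=1$ is optimal because $\omega_0$ has probability zero. The receiver's expected payoff is additively separable across the coordinates of the action, so (S2) holds. The value of $\nu$ is one.
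\end{proof}

\section{No Finite Approximation with Seven States}

This section focuses on $\Gamma_{1,1}$, which has seven states and action set $\{0,1\}^2\times[0,1]$.

\begin{theorem}\label{thm:infinite}
There is a set of priors for $\Gamma_{1,1}$ such that $V=1$, while $V_k=W_k=0$ for every $k$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:infinite}]
For $\theta\in(0,1)$, let $T=[0,1-\theta]\cup[2-\theta,2]$. On disjoint neighborhoods of the two intervals, define
\begin{equation}\label{eq:rotation}
(f(t),g(t))=\begin{cases}(t,\ t+\theta)&\text{near }[0,1-\theta],\\ (t-1,\ t-2+\theta)&\text{near }[2-\theta,2].\end{cases}
\end{equation}
Under Lebesgue measure on $T$, both $f$ and $g$ are uniform on $[0,1]$. So a balanced measure exists.

Notice that $g=f+\theta$ modulo one. If a balanced measure has finite support, then the values of $f$ on that support, taken modulo one, form a finite nonempty set that is invariant under adding $\theta$. For irrational $\theta$ there is no such set. Theorem \ref{thm:embedding} then gives $V=1$ and $V_k=0$ for all $k$, and Lemma \ref{lem:count} gives $W_k\le V_{7k}=0$.
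\end{proof}

An infinite action set is necessary for this conclusion, since $V=W_{|A|}$ in a finite game. The construction also uses priors without full support, and it breaks the receiver's indifference over approval in the sender's favor. For any given bound on communication, all three features can be removed. In the next statement, payoffs carry the maximum norm and sets of priors carry the Hausdorff metric.

\begin{theorem}\label{thm:finite}
Fix $k$ and $\varepsilon>0$. There is a finite action set and a nonempty open set of seven-state games $(u_s,u_r,P)$ with that action set, in each of which all priors have full support, $0<u_s<1$, and
\[
V_k<\varepsilon,\qquad W_k<\varepsilon,\qquad V>1-\varepsilon.
\]
A payoff above $1-\varepsilon$ is attained by an ambiguous experiment to which the receiver has a unique best response.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
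Let $K=7k+1$, and take $\theta=1/K$ in \eqref{eq:rotation}. Call the game given by Theorem \ref{thm:embedding} the base game. By the preceding proof, every balanced measure has at least $K$ support points, so $V_{7k}=0$ in the base game. Let $\beta$ be uniform on the $K$ points of $T$ at which $f$ equals $(i-\frac12)/K$, $i=1,\dots,K$. It is balanced. Let $\nu$ and $\sigma_t$ be constructed from $\beta$ as in the proof of Theorem \ref{thm:embedding}. These experiments recommend actions in a finite set $A^*$, each element of which has positive probability under $\pi^\nu$.

\medskip\noindent\emph{The upper bound persists.} I claim that there is $\eta>0$ with the following property: $V_{7k}<\varepsilon$ in every game whose action set is a finite $\eta$-dense subset of $A$, and whose payoffs and set of priors are within $\eta$ of those of the base game. If not, let $\eta\to0$, and choose in the corresponding games supporting measures with at most $7k$ points and value at least $\varepsilon/2$. Along a subsequence, their weights, priors and experiments converge. Condition (S1) and the bound on the value pass to the limit. So does \eqref{eq:test}, because each $b\in A$ is a limit of available actions. This contradicts $V_{7k}=0$ in the base game.

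Fix such an $\eta<\varepsilon$ and a finite $\eta$-dense set $A'\supseteq A^*$. By Lemma \ref{lem:count}, $V_k$ and $W_k$ are below $\varepsilon$ in all the nearby games on $A'$ just described.

\medskip\noindent\emph{Obedience persists.} Replace $u_r$ by $u_r+ve$, where $v=\eta/2$. Each recommendation in $A^*$ is now uniquely optimal under its $\pi^\nu$-posterior. The payoff vector of $\sigma_t$ becomes $z_t+v\one$, whose unique worst-case prior is still $p_t$.

For small $|\gamma|$, let $\sigma_t^\gamma$ be $\sigma_t$ with the probability of a correct guess in state $\lambda_0$ raised by $\gamma$. The receiver's worst-case payoff from obeying it is $v+h(z_t+\gamma\one_{\lambda_0})$. By Lemma \ref{lem:pin}(i) and $p_t(\lambda_0)>0$, this is below $v$ if $\gamma<0$ and above $v$ if $\gamma>0$.

Fix a small $\bar\gamma>0$. In every game sufficiently close to the modified one, the intermediate value theorem gives, for each of the $K$ points $t$, some $\gamma_t\in(-\bar\gamma,\bar\gamma)$ at which the worst-case payoff is exactly $v$. Pair $\sigma_t^{\gamma_t}$ with any of its worst-case priors, and keep the weights of $\nu$. Then (S1) holds. As $\bar\gamma$ and the neighborhood of games shrink, the chosen priors converge to the $p_t$, because these are unique minimizers. The joint distribution therefore converges to $\pi^\nu$. So, throughout a small enough neighborhood, each recommendation in $A^*$ has positive probability and is uniquely optimal in $A'$.

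By Lemma \ref{lem:support}, obedience is a best response to the convex hull of the $\sigma_t^{\gamma_t}$, with message set $A^*$. It is the only one, since any other strategy earns less than $v$ against the joint distribution. All recommendations have $e=1$, so the sender obtains at least $1-\eta>1-\varepsilon$.

Finally, the neighborhood contains games with full-support priors and $0<u_s<1$: mix each prior slightly with the uniform one, and move $u_s$ slightly toward $1/2$. Both conditions are open.
\end{proof}

By Lemma \ref{lem:count}, neither theorem can hold with two states. I do not know whether seven states are needed, or whether Theorem \ref{thm:infinite} can hold with full-support priors.

\section{No Test for Gain with Twelve States}

One might hope for a checkable condition on $P$ that tells whether ambiguous communication benefits the sender in a given game. This section rules that out in $\Gamma_{2,3}$, which has twelve states. Call a set \emph{semialgebraic} if it is given by a finite Boolean combination of polynomial inequalities with rational coefficients.

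I use two classical results. \cite{tarski} gives an algorithm that eliminates quantifiers from first-order formulas over the ordered field of real numbers, and hence decides first-order sentences. \cite{berger} shows that no algorithm decides whether a given finite set of Wang tiles can tile the plane. A Wang tile is a unit square with colored edges. A tiling places a translated copy of some tile at each point of $\mathbb Z^2$ so that adjacent edges match. The encoding below, in which a piecewise affine map shifts a sequence of digits, is a standard device; see \cite{moore}.

\begin{theorem}\label{thm:undecidable}
No algorithm decides, given a closed, convex and semialgebraic set of priors for $\Gamma_{2,3}$, whether ambiguous communication benefits the sender. This remains true among sets of priors for which $V_1=0$ and $V\in\{0,1\}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:undecidable}]
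Take a set of tiles, labeled $0,\dots,N-1$. Assume that $N\ge2$ and that no tile fits to the right of itself. This is without loss, as each tile can be replaced by an even and an odd copy, with parities required to alternate along rows.

Let $B=2N^2$. For each tile $c$, let $I_c=[c/B,(c+\frac12)/B]$. These intervals are disjoint, and I define $S\xi=B\xi-c$ near $I_c$. Let $C$ be the compact set of numbers $\sum_{i\ge1}c_iB^{-i}$ whose digits $c_i$ are tiles. Since $C\subseteq[0,1/2]$, a number in $C$ with first digit $c$ lies in $I_c$, and $S$ deletes that digit. Conversely, if $\xi$ and all its iterates under $S$ lie in $\bigcup_cI_c$, then $\xi\in C$.

Let $T$ consist of the pairs $(\xi,\zeta)$ such that $\xi\in I_c$, $S\xi\in I_{c'}$ and $\zeta\in I_{c''}$, for some tiles with $c'$ fitting to the right of $c$ and $c''$ fitting above $c$. It is a finite union of closed rectangles. If it is empty there is no tiling, so assume that it is not. Define
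\[
f(\xi,\zeta)=(\xi,\ \xi,\ \xi+N\zeta),\qquad g(\xi,\zeta)=(S\xi,\ \zeta,\ S\xi+NS\zeta).
\]
I claim that a balanced measure exists if and only if a tiling exists.

Suppose that a tiling exists. The set of tilings is compact and translation invariant. Averaging the translates of one tiling over growing squares, and taking a limit point, gives a translation-invariant probability measure on this set. Draw a tiling from it. Let the digits of $\xi$ and $\zeta$ be the tiles at $(i,0)$ and $(i,1)$, respectively, for $i\ge1$. Then $(\xi,\zeta)\in T$. Horizontal invariance gives the first and third balance conditions, and vertical invariance gives the second.

Conversely, let $(\xi,\zeta)$ have a balanced distribution, with support $G$. By the first condition, all iterates of $\xi$ lie in $\bigcup_cI_c$ almost surely, so $\xi\in C$ almost surely. By the second, the same holds for $\zeta$. The map $(\xi,\zeta)\mapsto\xi+N\zeta$ is injective on $C\times C$, because it combines digits $c$ and $c''$ into the base-$B$ digit $c+Nc''\le N^2-1<B-1$. By compactness, it is a homeomorphism onto its image. The third condition therefore says that $(S\xi,S\zeta)$ and $(\xi,\zeta)$ have the same joint distribution.

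It follows that $(S^i\xi,S^i\zeta)\in T$ for all $i\ge0$ almost surely. This is a closed condition, so it holds throughout $G$. Thus, for $(\xi,\zeta)\in G$, the digits of $\xi$ form a correctly matched half-row, and those of $\zeta$ fit above it. The two projections of the compact set $G$ coincide, since each is the support of the common marginal. So there is a sequence $\xi_1,\xi_2,\dots$ with $(\xi_i,\xi_{i+1})\in G$ for all $i$. Its digits tile a quadrant, and compactness then yields a tiling of the plane. This proves the claim.

A balanced point mass would have $S\xi=\xi$, so some tile would fit to the right of itself. This was ruled out. The set $P$ from Theorem \ref{thm:embedding} therefore has $V_1=0$. It has $V=1$ if a tiling exists, and $V=0$ otherwise.

It remains to compute $P$ from the tiles. The rescalings in Section \ref{sec:embedding} can be chosen rational. For each integer $L$, condition \eqref{eq:L} is then a first-order sentence, so a suitable $L$ can be found by trying integers in turn. By Carath\'eodory's theorem, $P$ consists of the mixtures of twelve generators. This is a first-order description, and quantifier elimination turns it into a semialgebraic one. An algorithm as in the statement would thus contradict \cite{berger}.
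\end{proof}

Consequently, no algorithm approximates $V$ on this class with error below $1/2$. In contrast, each $V_k$, including the value of statistical experiments, can be computed. By the proof of Lemma \ref{lem:count}, it is the value of a semialgebraic program in $k$ priors, $k$ weights and $k$ experiments on $3nk$ actions, to which \cite{tarski} applies.

\section{No Uniform Bound with Three States}

This section takes the set of priors as given and asks how much communication exact optimality requires. A \emph{polygon} is the convex hull of finitely many points in a plane, so points and segments are included.

\begin{theorem}\label{thm:three}
Suppose that all priors in $P$ have full support, and that their conditionals on some set of three states do not form a polygon. Then for every $k$ there is a finite game with set of priors $P$ in which $V_k<V$ and $W_k<V$.
\end{theorem}

Combined with Lemma \ref{lem:count}, this gives a dichotomy for three states and full-support priors: some fixed number of messages achieves the sender's value in all finite games if and only if $P$ is a polygon. For any $n\ge3$, the theorem covers every strictly convex set of full-support priors with nonempty interior in $\Delta(\Omega)$, such as a small relative entropy ball around a full-support prior. Indeed, an edge of the set of conditionals would come from a proper face of $P$ with more than one point.

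\begin{proof}[Proof of Theorem \ref{thm:three}]
Since $k$ is arbitrary and $W_k\le V_{nk}$, it suffices to obtain $V_k<V$. Let $K=k+1$. I first construct $K$ posteriors that cannot be generated profitably with $k$ experiments, and then build a game around them.

\medskip\noindent\emph{Step 1: A cycle of experiments.} The set of conditionals is compact and convex, and has infinitely many extreme points. Exposed points are dense among extreme points \citep[Theorem 18.6]{rockafellar}, so it has infinitely many exposed points. For each, choose a unit vector in $\R^3$ whose inner product with the conditionals is nonnegative and vanishes only at that point. Take a convergent sequence of these vectors, belonging to distinct points. Label the three states $1,2,3$ so that the third coordinate of the limit is nonzero. After discarding initial terms and rescaling, the vectors have the form $(\xi_j,\zeta_j,\kappa)$, where $\kappa\in\{-1,1\}$ is fixed and $(\xi_j,\zeta_j)$ converges.

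Write $\bar p=p/p(2)$. Then
\begin{equation}\label{eq:expose}
\xi_j\bar p(1)+\zeta_j+\kappa\bar p(3)\ge0\qquad\text{for all }p\in P,
\end{equation}
with equality exactly when the conditional of $p$ is the $j$th exposed point. Choose such a prior $p_j$. The $\zeta_j$ are distinct. Indeed, if $\zeta_i=\zeta_j$ with $i\ne j$, then the $\xi$'s differ, say $\xi_i<\xi_j$, and the $i$th inequality fails at $p_j$.

Keep $K$ terms of the sequence, and index them modulo $K$. Let $\alpha_j=\exp(-\zeta_j)$, and define $\mu_j\in\R^\Omega$ by
\begin{gather*}
\mu_j(2)=\alpha_{j+1},\qquad
\mu_j(3)=\alpha_j\bar p_j(3)+\kappa(\alpha_j\zeta_j-\alpha_{j+1}\zeta_{j+1}),\\
\mu_j(\omega)=\alpha_j\bar p_j(\omega)\quad\text{for }\omega\ne2,3.
\end{gather*}
Because $\bar p(3)$ is bounded away from zero on $P$, taking the $K$ terms far enough along the sequence makes every $\mu_j$ strictly positive. Moreover, $\sum_j\mu_j=\sum_j\alpha_j\bar p_j$, and
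\begin{equation}\label{eq:zero}
\xi_j\mu_j(1)+\zeta_{j+1}\mu_j(2)+\kappa\mu_j(3)=0.
\end{equation}

Introduce actions $a_1,\dots,a_K$. For an experiment that recommends only these actions, let
\[
\Lambda(\sigma)=\sum_j\big[\zeta_{j+1}\sigma(a_j|2)-\zeta_j\sigma(a_j|1)\big].
\]
Let $\sigma_j$ recommend $a_{j-1}$ in state $2$, each $a_i$ with probability proportional to $\mu_i(3)$ in state $3$, and $a_j$ in every other state. Then
\begin{equation}\label{eq:cycle}
\Lambda(\sigma_j)=0,\qquad\sum_i\alpha_i\bar p_i(\omega)\sigma_i(a_j|\omega)=\mu_j(\omega)\qquad\text{for all }j,\omega.
\end{equation}

\medskip\noindent\emph{Step 2: The cycle cannot be shortened.} Consider a nonempty finite family of priors $p^l\in P$, experiments $\sigma^l$ on $\{a_1,\dots,a_K\}$, and weights $\gamma_l>0$. Suppose that, for some numbers $c_j\ge0$,
\begin{equation}\label{eq:short}
\Lambda(\sigma^l)\ge0\ \text{ for all }l,\qquad\sum_l\gamma_l\bar p^l(\omega)\sigma^l(a_j|\omega)=c_j\mu_j(\omega)\ \text{ for all }j,\omega.
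\end{equation}
I claim that the family has at least $K$ members. Multiplying \eqref{eq:zero} by $c_j$ and summing over $j$ gives
\[
0=\sum_l\gamma_l\Big\{\Lambda(\sigma^l)+\sum_j\sigma^l(a_j|1)\big[\xi_j\bar p^l(1)+\zeta_j+\kappa\bar p^l(3)\big]\Big\}.
\]
All terms are nonnegative, so all vanish. A prior satisfies \eqref{eq:expose} with equality for at most one $j$. Hence $\sigma^l$ recommends a single action $a_{j(l)}$ in state $1$, and
\[
\bar p^l(1)=\bar p_{j(l)}(1),\qquad\sum_j\sigma^l(a_j|2)\,\zeta_{j+1}=\zeta_{j(l)}.
\]
In state $1$, \eqref{eq:short} now reads $\sum_{l:j(l)=j}\gamma_l=c_j\alpha_j$. Combining this with \eqref{eq:short} in state $2$,
\[
\sum_l\gamma_l\exp(\zeta_{j(l)})=\sum_jc_j=\sum_l\gamma_l\sum_j\sigma^l(a_j|2)\exp(\zeta_{j+1}).
\]
Thus Jensen's inequality for the exponential function holds with equality for every $l$. As the $\zeta_j$ are distinct, $\sigma^l$ recommends $a_{j(l)-1}$ in state $2$.

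If $c_j>0$, then $j=j(l)$ for some $l$, and state $2$ gives $c_{j-1}>0$. Some $c_j$ is positive, so all are. Therefore $j(l)$ takes all $K$ values, which proves the claim.

\medskip\noindent\emph{Step 3: The games.} Let $\hat\mu_j=\mu_j/(\mu_j\cdot\one)$. For each positive integer $N$, choose a finite $1/N$-dense set $D_N\subseteq\Delta(\Omega)$ that contains every $\hat\mu_j$. The actions of game $N$ are $a_1,\dots,a_K$, a separate action for each $\mu\in D_N$, and an action $b_\omega$ for each state.

In state $\omega$, the receiver gets $-\eta|\mu-\one_\omega|^2$ from action $\mu$, where $\eta\in(0,1]$ is chosen below. He gets the same payoffs from $a_j$ as from $\hat\mu_j$. Among these actions, he therefore prefers those whose point in $D_N$ is nearest to his posterior. Action $b_\omega$ gives him $1$ in state $\omega$ and $-R$ elsewhere. Fix $R>0$ so large that every $b_\omega$ has expected payoff below $-3$ at every $\hat\mu_j$. All other actions always give him at least $-2$.

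For the sender, let $\tilde u(a_j,1)=-\zeta_j$, $\tilde u(a_j,2)=\zeta_{j+1}$, and $\tilde u(a_j,\omega)=0$ in the other states. Let $\tilde u=-N$ for all remaining actions. Extend $\Lambda$ by $\Lambda(\sigma)=\sum_{\omega,a}\sigma(a|\omega)\tilde u(a,\omega)$. Choose an exposed point $q$ of $P$, and $x\in\R^\Omega$ with $q\cdot x=0<p\cdot x$ for all other $p\in P$. Set
\[
u_s(a,\omega)=\frac{\tilde u(a,\omega)}{q(\omega)}+Zx(\omega),
\]
where $Z>0$ is chosen below. Then $h(s_\sigma)\le q\cdot s_\sigma=\Lambda(\sigma)$. For fixed $\sigma$, the minimizing priors converge to $q$ as $Z\to\infty$, so $h(s_\sigma)\to\Lambda(\sigma)$.

Modify $\sigma_j$ by replacing its recommendation in state $\omega$ with $b_\omega$, with probability
\[
\frac{-r_{\sigma_j}(\omega)}{1-r_{\sigma_j}(\omega)}\in[0,2\eta].
\]
The receiver's payoff vector becomes zero, so every prior is a worst case. Pair the modified $\sigma_j$ with $p_j$, and give the pair weight proportional to $\alpha_j/p_j(2)$. Then (S1) holds. Each $b_\omega$ reveals its state and is optimal there. By \eqref{eq:cycle}, the posterior after $a_j$ tends to $\hat\mu_j$ as $\eta\to0$, so $a_j$ is optimal for small $\eta$. Hence (S2) holds. Also, $\Lambda$ tends to zero on each modified experiment. Choosing first $\eta$ small and then $Z$ large therefore gives $V\ge-1/N$ in game $N$.

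\medskip\noindent\emph{Step 4: Conclusion.} Suppose that $V_k=V$ in every game $N$. Choose in each a supporting measure with at most $k$ points and value at least $-2/N$. Each of its experiments has $\Lambda\ge-2/N$, so it recommends actions outside $\{a_1,\dots,a_K\}$ with probability $O(1/N)$ in every state. Along a subsequence, the weights, the priors and the probabilities of recommending each $a_j$ converge. The limiting experiments use only $a_1,\dots,a_K$. They satisfy $\Lambda\ge0$, since the other actions contribute nonpositive terms to $\Lambda$.

Whenever $a_j$ has positive probability in game $N$, obedience requires $\hat\mu_j$ to be a nearest point of $D_N$ to its posterior. That posterior is then within $1/N$ of $\hat\mu_j$. So, in the limit, the vector of joint probabilities of $a_j$ and the states is a nonnegative multiple of $\mu_j$. Discard the pairs with zero limiting weight, and let $\gamma_l$ be the limiting weight times $p^l(2)$. This gives a solution of \eqref{eq:short} with at most $k<K$ members, contradicting Step 2.
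\end{proof}

\begin{thebibliography}{99}

\bibitem[Arieli et~al.(2021)]{abst}
Arieli, Itai, Yakov Babichenko, Fedor Sandomirskiy, and Omer Tamuz (2021) ``Feasible joint posterior beliefs,'' \emph{Journal of Political Economy}, 129 (9), 2546--2594.

\bibitem[Beauch\^ene et~al.(2019)]{bll}
Beauch\^ene, Dorian, Jian Li, and Ming Li (2019) ``Ambiguous persuasion,'' \emph{Journal of Economic Theory}, 179, 312--365.

\bibitem[Berger(1966)]{berger}
Berger, Robert (1966) ``The undecidability of the domino problem,'' \emph{Memoirs of the American Mathematical Society}, 66.

\bibitem[Cheng(2025a)]{chengexante}
Cheng, Xiaoyu (2025a) ``Ambiguous persuasion: An ex-ante formulation,'' arXiv:2010.05376.

\bibitem[Cheng(2025b)]{chengprior}
Cheng, Xiaoyu (2025b) ``Ambiguous persuasion with prior ambiguity,'' arXiv:2508.18603.

\bibitem[Cheng et~al.(2026)]{ckmr}
Cheng, Xiaoyu, Peter Klibanoff, Sujoy Mukerji, and Ludovic Renou (2026) ``Persuasion with ambiguous communication,'' arXiv:2410.05504, version of November 2026.

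\bibitem[Fan(1953)]{fan}
Fan, Ky (1953) ``Minimax theorems,'' \emph{Proceedings of the National Academy of Sciences}, 39 (1), 42--47.

\bibitem[Hart and Nisan(2019)]{hartnisan}
Hart, Sergiu and Noam Nisan (2019) ``Selling multiple correlated goods: Revenue maximization and menu-size complexity,'' \emph{Journal of Economic Theory}, 183, 991--1029.

\bibitem[Kamenica and Gentzkow(2011)]{kg}
Kamenica, Emir and Matthew Gentzkow (2011) ``Bayesian persuasion,'' \emph{American Economic Review}, 101 (6), 2590--2615.

\bibitem[Moore(1990)]{moore}
Moore, Cristopher (1990) ``Unpredictability and undecidability in dynamical systems,'' \emph{Physical Review Letters}, 64 (20), 2354--2357.

\bibitem[Rockafellar(1970)]{rockafellar}
Rockafellar, R. Tyrrell (1970) \emph{Convex Analysis}, Princeton University Press.

\bibitem[Tarski(1951)]{tarski}
Tarski, Alfred (1951) \emph{A Decision Method for Elementary Algebra and Geometry}, 2nd edition, University of California Press.

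\bibitem[Zhao et~al.(2025)]{zhao}
Zhao et~al. (2025) ``Public signaling in markets with information asymmetry using a limited number of signals,'' \emph{Proceedings of the Thirty-Fourth International Joint Conference on Artificial Intelligence}, 4091--4099.

\end{thebibliography}

\end{document}
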